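# Sample Complexity of Learning Proximal Operators from Low-Resolution Images under Band-Limited, Rotation Symmetric Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep unfolding network stores its image prior in a proximal operator, which is normally trained on high-resolution images. Rotation symmetry has been built into this operator, and it has also been proposed as a substitute for ground truth. We determine what that substitution costs in super-resolution. The prior is an arbitrary stationary law on bounded band-limited images with $t$-fold rotation symmetry. The learner sees only $s$-fold decimated images, with known Gaussian blur and noise.

For a fixed patch, a fixed small error and a fixed isotropic blur, we prove that learning the optimal proximal denoiser takes $\exp(\Theta(s^2\sqrt{\log s}))$ images in the worst case, once $t\ge Cs^2\sqrt{\log s}$. No amount of data suffices when $t\le cs$. The upper bound is quasi-polynomial in the inverse error. It comes from extrapolation in the zoom factor and assumes no scale invariance.

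Non-local statistics cost more. For $k$-point correlations at arbitrary separations, with $k\ge3$ fixed and isotropic blur, the number of orientations needed for identification is $\Theta(s^{2k-2})$. The logarithm of the sample size needed for polynomially small error has the same order. These two upper bounds also hold for anisotropic blur.

## 1 Introduction

Deep unfolding turns an iterative restoration algorithm into a network. The degradation model fixes the data steps, and a learned proximal operator carries the image prior. Celledoni et al. [2] showed that a symmetry of the regularizer makes this operator equivariant. Fu, Xie, Meng and Xu [1] built proximal networks with $t$ orientations on this principle. They bounded the equivariant error at arbitrary angles and reported gains in super-resolution and other tasks.

Such a bound measures how faithfully a network represents rotation symmetry. It leaves open how much the symmetry tells us about images. A demanding test is to remove the ground truth. If only low-resolution (LR) images are available, how many images and how many orientations are needed to learn the proximal operator of the high-resolution (HR) prior?

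We study this question for bounded, band-limited, stationary priors and a known Gaussian degradation with scale factor $s$. We assume no sparsity, low dimension or self-similarity. Our contributions are as follows.

1) For isotropic blur and a fixed patch, we construct a learner with excess risk $\varepsilon$. It needs $O(L)$ orientations and $e^{O(L)}$ LR images, where $L=(s\ell)^2\sqrt{\log(s\ell)}$ and $\ell=\log(1/\varepsilon)$. Its output is a proximal operator.

2) In the same setting, and for large $s$ and $\ell$, we show that every learner needs $\exp(cs^2\sqrt{\log s}\,\ell/\log\ell)$ images, even under full rotation symmetry. For fixed $\varepsilon$, this settles the order of the exponent in $s$. The factor $\sqrt{\log s}$ comes from the density of sums of two squares.

3) For $k$-point statistics at arbitrary separations, $k\ge3$, we prove upper bounds of order $s^{2k-2}$ on the number of orientations and on the logarithm of the sample size. They hold for every fixed Gaussian blur and are sharp for isotropic blur.

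Section 2 reviews earlier work. Section 3 presents the framework and the theorems. Section 4 concludes and lists the gaps that remain. All proofs are in the supplementary material at the end.

## 2 Related Work

### 2.1 Equivariant Proximal Networks

The error bound in [1] has order $h^2+ph/t$, where $h$ is the mesh size and $p$ is the filter size. Tan et al. [3] relate the risk of equivariant restoration networks to the symmetry of the data. These results concern network classes. Our lower bounds apply to all learning rules, and our $t$ is the order of the symmetry assumed of the prior.

### 2.2 Learning without Ground Truth

Equivariant imaging [4] uses invariance of the image distribution to train on measurements alone. Tachella, Chen and Davies [5] give identification conditions for low-dimensional models and generic operators, and explicitly leave sample complexity aside.

Scanvic et al. [6] show that rotations and translations cannot recover frequencies beyond the cutoff of a band-limited filter. Like zero-shot super-resolution [7], their method relies on scale invariance. In our model, high frequencies are attenuated and aliased but are not erased, so their obstruction does not apply.

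Bendory et al. [8] recover a single generic signal from randomly shifted, decimated copies. Our unknown is an arbitrary distribution. We know of no earlier matching sample bounds for this problem.

### 2.3 Sources of the Techniques

Fourier transforms that vanish on the circles of radius $\sqrt{a^2+b^2}$ are central to the Steinhaus tiling problem; see Kolountzakis and Wolff [11]. That literature exploits the growing density of these radii, and it also uses convolutions of fundamental domains, as we do. We use theorems of Hooley [12] and Landau [13] on sums of two squares.

Polynomial extrapolation of analytic functions [14] and moment matching [15] are established methods. Our Lemma 4 is in the spirit of Yomdin's discrete Remez inequality [16], but it controls all derivatives, as anisotropic blur requires.

## 3 Learning Proximal Operators from LR Images

### 3.1 General Framework

We identify $\mathbb R^2$ with $\mathbb C$, and the HR grid $\mathbb Z^2$ with the Gaussian integers $\mathbb Z[i]$. An *image* is a continuous function $X:\mathbb R^2\to[-1,1]$ whose Fourier transform is supported in the Nyquist disc $|\xi|\le1/2$. By Bernstein's inequality, its directional derivatives of order $l$ are bounded by $\pi^l$.

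Let $G_t$ be the group of $t$-th roots of unity, and let $G_\infty$ be the unit circle. Let $\mathcal P_t$ be the set of probability laws on images that are invariant under all translations and under the rotations in $G_t$. Thus $\mathcal P_\infty\subset\mathcal P_t$ for every $t$.

An LR image with scale factor $s\ge1$ is

$$
Y(z)=Z(sz)+\sigma N(z),\qquad Z=K*X,\qquad z\in\mathbb Z^2. \tag{1}
$$

Here $X\sim\mu\in\mathcal P_t$, the noise $N$ is independent standard white Gaussian noise, and $K$ is a centered Gaussian kernel with covariance $\Sigma\succeq0$, measured in HR pixels. This is the continuous counterpart of the super-resolution model in [1]. The learner knows $s$, $\Sigma$ and $\sigma\ge0$. We call the blur *isotropic* if $\Sigma=\varsigma^2I$, which includes no blur.

Fix a finite patch $W\subset\mathbb Z^2$ containing the adjacent pixels $0$ and $1$, and a denoising level $\tau>0$. Let $V$ be $X|_W$ plus independent white Gaussian noise of variance $\tau^2$. The optimal denoiser is

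$$
P_\mu(y)=\mathbb E\big[X|_W\mid V=y\big]. \tag{2}
$$

It is the proximal operator of a regularizer, which may be nonconvex [9], [10]. The excess mean squared error of a map $\Phi$ is $\mathcal E_\mu(\Phi)=\mathbb E|\Phi(V)-P_\mu(V)|^2$.

Let $n_t(s,\varepsilon)$ be the least $n$ for which some rule, given $n$ independent LR images, returns a map $\Phi$ satisfying

$$
\Pr\big(\mathcal E_\mu(\Phi)\le\varepsilon\big)\ge3/4\qquad\text{for every }\mu\in\mathcal P_t.
$$

It is $\infty$ if there is no such rule.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the parameters declared fixed.

### 3.2 A Principle for Training without Ground Truth

Ignore blur and noise for a moment. For pixels $x_1,\dots,x_k\in W$, consider

$$
F(u)=\mathbb E\prod_jX(su\,x_j),\qquad u\in\mathbb C.
$$

This is a statistic of a rotated and zoomed copy of the patch, and the HR statistic is $F(1/s)$. When $u$ is a Gaussian integer, every point $su\,x_j$ lies on the LR grid, so $F(u)$ can be estimated from the data.

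Full rotation symmetry makes $F$ a function of $|u|^2$. We can therefore observe it at every sum of two squares and extrapolate. The following lemma shows that finite symmetry is enough.

**Lemma 1.** *For every $B\ge2$ there are an integer $d$ with $B\le d\le CB^2\sqrt{\log B}$ and points $z_0,\dots,z_d\in\mathbb Z[i]$ with $|z_j|\le CB\sqrt{\log B}$ that have the following property. For $u_0\in[0,1]$, put*

$$
w_j=\prod_{l\ne j}\frac{u_0^2-|z_l|^2}{|z_j|^2-|z_l|^2}.
$$

*Then $\sum_j|w_j|\le87^d$, and*

$$
\Big|F(u_0)-\sum_jw_jF(z_j)\Big|\le e^{-d} \tag{3}
$$

*whenever $F:\mathbb R^2\to\mathbb R$ is smooth, is $G_t$-invariant for some $t>2d$, and has its directional derivatives of each order $l$ bounded by $B^l$. The constant $C$ is absolute.*

### 3.3 Theoretical Analysis for Local Proximal Operators

**Theorem 1.** *Fix $W$, $\tau$, $\sigma$ and an isotropic blur. There are constants $c,C,\varepsilon_0,s_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$ and $\ell=\log(1/\varepsilon)$.*

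*(i) Let $s\ge1$ and $L=(s\ell)^2\sqrt{\log(s\ell)}$. If $t\ge CL$, then*

$$
\log n_t(s,\varepsilon)\le CL.
$$

*The learner returns a proximal operator and reads only a crop of radius $Cs\ell^2\sqrt{\log(s\ell)}$ from each LR image.*

*(ii) If $s\ge s_0$, then for every $t\le\infty$,*

$$
\log n_t(s,\varepsilon)\ge c\,s^2\sqrt{\log s}\;\frac{\ell}{\log\ell}.
$$

*(iii) If $s\ge s_0$ and $t\le cs\ell/\log\ell$, then $n_t(s,\varepsilon)=\infty$.*

We make three observations.

(I) Fix $\varepsilon\le\varepsilon_0$ and let $t\ge C_\varepsilon s^2\sqrt{\log s}$. Then, as $s\to\infty$,

$$
n_t(s,\varepsilon)=\exp\big(\Theta(s^2\sqrt{\log s})\big).
$$

Beyond this number of orientations, more symmetry does not improve the order of the exponent. Neither do larger images, since the lower bound lets the learner see infinite ones.

(II) At a fixed scale factor, a number of orientations polylogarithmic in $1/\varepsilon$ is enough. However, by (iii), any fixed group, such as $p4$ or $p8$, fails at large scale factors even with unlimited data.

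(III) Some assumption like the band limit is necessary. Without blur, a stationary field $X$ with dependence range less than $s$ gives independent LR pixels. The field $X(2\,\cdot)$ then has the same LR law.

### 3.4 Theoretical Analysis for Non-Local Statistics

Non-local priors compare distant parts of an image. The corresponding statistics are

$$
M_\mu(x)=\mathbb E\big[X(0)X(x_1)\cdots X(x_{k-1})\big],\qquad x\in(\mathbb R^2)^{k-1},
$$

with no restriction on the separations.

**Theorem 2.** *Fix $k\ge3$, $\sigma$ and any $\Sigma\succeq0$, and put $D=2k-2$.*

*(i) Let $s\ge1$ and $t\ge Cs^D$. For every $x$, there is a function of one LR image that, under every $\mu\in\mathcal P_t$, has mean $M_\mu(x)$ and variance at most $\exp(Cs^D)$.*

*Suppose in addition that the blur is isotropic and $s$ is sufficiently large.*

*(ii) If $t\le cs^D$, there are $\mu,\mu'\in\mathcal P_t$ with the same LR law and $M_\mu\ne M_{\mu'}$.*

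*(iii) There are $\mu,\mu'\in\mathcal P_\infty$ with $\|M_\mu-M_{\mu'}\|_\infty\ge s^{-C}$ whose LR laws are within $\exp(-cs^D)$ in total variation.*

For isotropic blur, the identification threshold is therefore $t=\Theta(s^{2k-2})$. Above it, estimating $M_\mu(x)$ to accuracy $s^{-C}/3$ at the worst $x$ takes $\exp(\Theta(s^{2k-2}))$ images. Within a fixed patch, the power of $s$ is $2$ for statistics of every fixed order. Without locality, each additional point raises that power by $2$.

## 4 Conclusion

For bounded band-limited priors and a fixed isotropic blur, we have found the order in $s$ of the logarithmic sample cost of replacing ground truth by rotation symmetry. It is $s^2\sqrt{\log s}$ for a local proximal operator at fixed accuracy. It is $s^{2k-2}$ for non-local $k$-point statistics, $k\ge3$, at polynomial accuracy.

Theorem 1 leaves three gaps. Up to logarithmic factors in $\ell$, the exponent lies between linear and quadratic in $\ell$. At fixed accuracy, the least sufficient number of orientations lies between the orders $s$ and $s^2\sqrt{\log s}$. The local rate for anisotropic blur is not determined.

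All bounds are worst-case, and the constants are not optimized. Natural images may be much easier than the priors in our lower bounds, and we have not tested the method experimentally.

## Supplementary Material

We first remove the observation noise. Let $N'$ be an independent copy of $N$. For LR sites $z_1,\dots,z_k$, with repetitions allowed, define the real polynomial

$$
\mathsf H(z_1,\dots,z_k)=\mathbb E_{N'}\prod_j\big(Y(z_j)+i\sigma N'(z_j)\big).
$$

Every positive power of $N(z)+iN'(z)$ has mean zero. Together with Hölder's inequality, this gives

$$
\mathbb E[\mathsf H\mid X]=\prod_jZ(sz_j),\qquad \mathbb E\,\mathsf H^2\le(Ck)^k. \tag{4}
$$

### A. Proof of Lemma 1

Let $\mathcal S$ be the set of sums of two squares. Hooley [12] proved that, for $0\le\gamma<5/3$, the $\gamma$-th powers of the gaps between consecutive elements of $\mathcal S\cap[0,x]$ have sum $O(x(\log x)^{(\gamma-1)/2})$.

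Take $\gamma=3/2$ and $x=R^2$, where $R$ is a large integer. Put $H=A_0\sqrt{\log R}$. If the absolute constant $A_0$ is large, the gaps longer than $H$ have total length at most $R^2/8$. Hence at least $R^2/(2H)$ of the intervals $[jH,(j+1)H]\subset[0,R^2]$ meet $\mathcal S$.

Keep the even-numbered or the odd-numbered of these intervals, whichever are more numerous. We obtain $d+1$ numbers $|z_j|^2\in[0,R^2]$ at mutual distance at least $H$, where $d=\lfloor R^2/(8H)\rfloor$. List them in increasing order. Since $R^2/H\le16d$,

$$
\sum_j|w_j|\le\sum_j\frac{R^{2d}}{H^d\,j!\,(d-j)!}\le\frac{(32d)^d}{d!}\le87^d.
$$

Choose $R=\lceil C_1B\sqrt{\log B}\rceil$ with $C_1$ large. Then $30BR\le d\le CB^2\sqrt{\log B}$.

Let $p$ be the Taylor polynomial of $F$ at $0$ of degree $2d$. On the disc $|u|\le R$,

$$
|F-p|\le\frac{(BR)^{2d+1}}{(2d+1)!}\le400^{-d}.
$$

The polynomial $p$ is $G_t$-invariant, so it contains only monomials $u^a\bar u^b$ with $t\mid a-b$, or with $a=b$ if $t=\infty$. Since $t>2d$, we have $a=b$ in either case. Thus $p$ is a polynomial in $|u|^2$ of degree at most $d$, and Lagrange's formula gives $p(u_0)=\sum_jw_jp(z_j)$. The error in (3) is at most $(1+87^d)400^{-d}\le e^{-d}$. ∎

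### B. Proof of Theorem 1(i)

**Step 1: moments control the risk.** For measurable $\Phi:\mathbb R^W\to[-1,1]^W$, let

$$
r_\Phi(x)=\int\sum_{j\in W}(\Phi_j(y)-x_j)^2\,\varphi_\tau(y-x)\,dy,
$$

where $\varphi_\tau$ is the density of the denoising noise. This function is entire in $x$. It is bounded by $C$ on the complex polydisc of radius $2$, uniformly in $\Phi$, so its Taylor coefficients are at most $C2^{-|\alpha|}$.

Suppose that two laws on $[-1,1]^W$ have moments within $\eta$ up to order $k$. Their risks then differ by at most $C(\eta+(3/4)^k)$ for every such $\Phi$. The posterior mean of either law has excess risk at most twice this amount under the other.

Take $k=\lceil C\ell\rceil$. It suffices to estimate all moments of $X|_W$ up to order $k$ within $c\varepsilon$. We then choose the best-fitting law from a finite $c\varepsilon$-net for these moments and return its posterior mean, which is a proximal operator.

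**Step 2: removing the blur.** Let $\Delta_1,\Delta_2$ be the forward differences with step $1/8$. On bounded functions with spectrum in the Nyquist disc, we have $\|\partial_j\|\le\pi$, $\|\Delta_j\|\le\pi/8<2/5$, and $\partial_j=8\log(1+\Delta_j)$. The blur is the operator $\exp(\varsigma^2(\partial_1^2+\partial_2^2)/2)$.

Its inverse is therefore a power series in $(\Delta_1,\Delta_2)$ whose symbol is holomorphic on the unit bidisc. This gives

$$
X=\sum_{\beta\in\mathbb N^2}c_\beta\Delta^\beta Z,\qquad |c_\beta|\le C(5/4)^{|\beta|},\qquad \|c_\beta\Delta^\beta Z\|_\infty\le C2^{-|\beta|}.
$$

Substitute this expansion into a product of at most $k$ pixels. The terms of total difference order above $k'$ contribute at most $C^k(3/4)^{k'}$. This is at most $c\varepsilon$ for some $k'=O(\ell)$.

Expanding the remaining differences gives a linear combination of moments

$$
\mathbb E\prod_jZ(x_j),\qquad x_j\in\tfrac18\mathbb Z[i],\qquad \sum_j|x_j|\le C\ell, \tag{5}
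$$

each with at most $k$ factors. The absolute values of the coefficients sum to at most $C^k5^{k'}\le e^{C\ell}$.

**Step 3: extrapolation.** For a moment in (5), put $F(u)=\mathbb E\prod_jZ(8su\,x_j)$. This function is $G_t$-invariant. By the Leibniz rule, its directional derivatives of order $l$ are at most $(8\pi s\sum_j|x_j|)^l$.

Apply Lemma 1 with $u_0=1/(8s)$ and $B=C_2s\ell$. Choose $C_2$ large enough that the derivative bound holds and $e^{C\ell}e^{-d}\le c\varepsilon$. Then $d\le CL$, so the hypothesis on $t$ ensures $t>2d$.

For $z\in\mathbb Z[i]$, the points $8zx_j$ are LR sites. By (4), $\mathsf H(8zx_1,8zx_2,\dots)$ is an unbiased estimator of $F(z)$. For the nodes of Lemma 1, these sites lie in the stated crop.

We have obtained, for each required moment, an estimator with bias at most $c\varepsilon$ and variance at most $e^{C\ell}87^{2d}(Ck)^k\le e^{CL}$. There are at most $(k+1)^{|W|}$ moments. After averaging over $e^{C'L}$ images, Chebyshev's inequality and a union bound finish the proof. ∎

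### C. Proof of Theorem 1(ii) and (iii)

**Lemma 2.** *Fix $\gamma>0$. For large $s$, there is a rotation invariant random vector $\eta\in\mathbb R^2$ with $|\eta|\le\gamma$ whose law modulo $s^{-1}\mathbb Z^2$ is within $\delta=\exp(-cs^2\sqrt{\log s})$ of uniform in total variation.*

*Proof.* A step of length $a$ in a uniformly random direction has Fourier transform $J_0(2\pi a|x|)$. Let $j_0$ be the first positive zero of the Bessel function $J_0$. Put $R=\lfloor c_1s\sqrt{\log s}\rfloor$ and $M=\lfloor\gamma sR/2\rfloor$. Let $\eta$ be the sum of the following independent steps:

- one step of length $j_0/(2\pi s\sqrt n)$ for each $n\in\mathcal S\cap[1,R^2]$;
- $M$ steps of length $2/(\pi sR)$.

Landau [13] proved that $|\mathcal S\cap[1,x]|=O(x/\sqrt{\log x})$. By partial summation, the first group has total length at most $CR/(s\sqrt{\log R})$. This is at most $\gamma/2$ if $c_1$ is small. The second group also has total length at most $\gamma/2$.

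Consider the Fourier coefficient $\mathbb E\,e^{2\pi i\langle\eta,sz\rangle}$ for $z\in\mathbb Z^2$. The first group makes it vanish when $0<|z|\le R$. Since $|J_0(y)|\le y^{-1/2}$, the second group bounds it by $2^{-M}(R/|z|)^{M/2}$ when $|z|>R$. The coefficients with $z\ne0$ thus have absolute sum at most $CR^22^{-M}\le\delta$. ∎

**Lemma 3.** *Let $q,q'$ be the densities of $V$ under $\mu,\mu'$. If one map has excess risk at most $\varepsilon\le\varepsilon_0$ under both priors, then $\|q-q'\|_1\le C\varepsilon^c$.*

*Proof.* The hypothesis gives $\int\min(q,q')|P_\mu-P_{\mu'}|^2\le4\varepsilon$. Differentiating the Gaussian convolution gives $P_\mu(y)=y+\tau^2\nabla\log q(y)$. Hence $h=q/(q+q')$ satisfies $|\nabla h|\le\tau^{-2}|P_\mu-P_{\mu'}|$.

Let $Q=[-\rho,\rho]^W$ with $\rho\ge2$. Both densities are at least $e^{-C\rho^2}$ on $Q$ and have mass at most $Ce^{-c\rho^2}$ outside it. Let $\bar h$ be the Lebesgue mean of $h$ on $Q$. The Cauchy–Schwarz and Poincaré inequalities give

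$$
I:=\int(q+q')|h-\bar h|\le Ce^{-c\rho^2}+Ce^{C\rho^2}\sqrt\varepsilon.
$$

Since $\int(q+q')(h-\bar h)=1-2\bar h$, we have $\|q-q'\|_1=2\int(q+q')|h-\tfrac12|\le4I$. Take $\rho^2$ to be a small multiple of $\ell$. ∎

**The two priors.** Let $\kappa>0$ be the minimum of $\hat K$ on the Nyquist disc. Define the waves

$$
w_{\xi,\phi}(x)=A(\xi)\cos(2\pi\langle\xi,x\rangle+\phi),\qquad A(\xi)=\kappa/\hat K(\xi)\in[\kappa,1]. \tag{6}
$$

The amplitude $A$ is radial because the blur is isotropic. The blurred wave has amplitude $\kappa$, so its LR samples depend on $\xi$ only modulo $s^{-1}\mathbb Z^2$.

Put $\gamma=\kappa/10$ and let $T\ge1$. Draw the following independently:

- vectors $\eta_1,\dots,\eta_T$ with $|\eta_j|\le\gamma$, to be specified below;
- a uniform rotation $\omega\in G_t$, uniform unit vectors $u_j$, and uniform phases $\phi_j$;
- a bit string $(b_1,\dots,b_T)$, uniform among strings of even parity for $\mu$ and of odd parity for $\mu'$.

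Set

$$
\xi_j=\omega(\eta_j+b_ju_j/4),\qquad X=\frac1T\sum_jw_{\xi_j,\phi_j}.
$$

Both laws belong to $\mathcal P_t$.

Condition on $\omega$, and let $Q_{j,b}$ be the law of any given function of $(\xi_j,\phi_j)$ when $b_j=b$. The joint laws of these $T$ quantities under $\mu$ and $\mu'$ differ by

$$
2^{1-T}\bigotimes_j(Q_{j,0}-Q_{j,1}). \tag{7}
$$

**The priors need different denoisers.** Given $\omega$ and $b_j$, the increment $U_j=w_{\xi_j,\phi_j}(1)-w_{\xi_j,\phi_j}(0)$ is symmetric and bounded by $2$. Its variance is $\mathbb E[A(\xi_j)^2(1-\cos2\pi\langle\xi_j,1\rangle)]$. For $b_j=0$ this is at most $2\pi^2\gamma^2\le\kappa^2/5$. For $b_j=1$ it is at least $\kappa^2(1-J_0(\pi/2))\ge\kappa^2/2$.

With $y=\kappa/(4T)$, Taylor's formula gives

$$
\mathbb E[\cos yU_j\mid\omega,b_j=0]-\mathbb E[\cos yU_j\mid\omega,b_j=1]\ge\frac{3\kappa^2y^2}{20}-\frac{2y^4}{3}\ge\frac c{T^2}.
$$

By (7), the characteristic functions of $V(1)-V(0)$ at $\kappa/4$ differ by at least $(c/T^2)^T$. Hence $\|q-q'\|_1\ge(c/T^2)^T$.

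Choose $T=\lfloor c_2\ell/\log\ell\rfloor$ with $c_2$ small, and then choose $\varepsilon_0$ small. By Lemma 3, no map has excess risk at most $\varepsilon$ under both priors. A successful learner therefore distinguishes them, so the laws of its $n$ input images must be at least $1/2$ apart in total variation.

**Part (ii).** Take $t=\infty$ and let each $\eta_j$ have the law of Lemma 2. For either value of $b_j$, the law of $\xi_j$ modulo $s^{-1}\mathbb Z^2$ is within $\delta$ of uniform. By (7), the two LR laws are within $(2\delta)^T$. Thus $n(2\delta)^T\ge1/2$, which is the stated bound. It holds for all $t$ because $\mathcal P_\infty\subset\mathcal P_t$.

**Part (iii).** Suppose $t\le\lfloor\gamma s\rfloor T$. Partition $G_t$ into sets $S_1,\dots,S_T$, possibly empty, of size at most $\gamma s$. Put

$$
\eta_j=\sum_{\zeta\in S_j}\zeta^{-1}v_\zeta,
$$

where the $v_\zeta$ are independent and uniform on $[-\frac1{2s},\frac1{2s}]^2$. Then $|\eta_j|\le\gamma$.

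If $\omega\in S_j$, the vector $\xi_j$ contains the independent summand $v_\omega$. It is then exactly uniform modulo $s^{-1}\mathbb Z^2$ for both values of $b_j$. For every $\omega$, one factor of (7) therefore vanishes, and the two LR laws coincide. ∎

### D. Proof of Theorem 2(i)

Put $m=k-1\ge2$ and identify $\mathbb R^D$ with $\mathbb C^m$. Rotations act by scalar multiplication. We may assume that $t$ is finite.

Let $\mathcal B$ be the space of bounded real functions on $\mathbb R^D$ with spectrum in $[-\frac12,\frac12]^D$, with the supremum norm. The partial derivatives are commuting operators on $\mathcal B$ of norm at most $\pi$.

We use two classical facts about real polynomials $p$ of degree at most $d$.

- If $Q\subset\mathbb R^D$ is a cube and $E\subset Q$ has positive measure, then $\sup_Q|p|\le(4D|Q|/|E|)^d\sup_E|p|$ [17].
- In one variable, the set $\{|p'|>y|p|\}$ has measure at most $C_0d/y$, with $C_0$ absolute [18, §5.6].

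For $\rho>0$, write

$$
\|g\|_x^2=\sum_\alpha\frac{\rho^{2|\alpha|}}{\alpha!}\,|\partial^\alpha g(x)|^2.
$$

**Lemma 4.** *There are $\rho,C>0$, depending only on $D$, with the following property. For $g\in\mathcal B$ with $\|g\|_\infty=1$ and $R\ge1$, there is a cube $Q$ of side $R$ on at least half of which*

$$
|g(x)|\ge e^{-CR}\qquad\text{and}\qquad\|g\|_x\le3|g(x)|. \tag{8}
$$

*Proof.* Center $Q$ at a point $x_0$ with $|g(x_0)|\ge1/2$. Put $b=400D$ and $d=\lceil\pi bDR\rceil$, and let $p$ be the Taylor polynomial of $g$ at $x_0$ of degree $d$. For $x\in Q$,

$$
|\partial^\alpha(g-p)(x)|\le\sum_{\beta:\,|\alpha+\beta|>d}\frac{\pi^{|\alpha+\beta|}(R/2)^{|\beta|}}{\beta!}\le b^{-d}(\pi b)^{|\alpha|}e^{d/2}.
$$

If $\rho\le1/(\pi b\sqrt D)$, it follows that $\|g-p\|_x\le(e/b)^d\le\frac19(16D)^{-d}$. By the first fact, $|p(x)|\ge\frac12(16D)^{-d}$ outside a quarter of $Q$. At such points, $\|g-p\|_x\le|p(x)|/4$.

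Next consider the random polynomial $u=\sum_\alpha N_\alpha\rho^{|\alpha|}\partial^\alpha p/\sqrt{\alpha!}$, where the $N_\alpha$ are independent standard Gaussians. The variables $u(x)$ and $\partial_ju(x)$ are centered Gaussians with standard deviations $\|p\|_x$ and $\|\partial_jp\|_x$.

Suppose $\|\partial_jp\|_x>6y\|p\|_x$. With probability more than $1/2$, both $|\partial_ju(x)|>\frac12\|\partial_jp\|_x$ and $|u(x)|\le3\|p\|_x$ hold. In that event, $|\partial_ju(x)|>y|u(x)|$.

Apply the second fact to $u$ on lines parallel to the $j$-th axis and use Fubini's theorem. The points of $Q$ with $\|\partial_jp\|_x>6y\|p\|_x$ then have measure at most $2C_0dR^{D-1}/y$. Choose $y=y(D)$, independently of $\rho$, so that this is at most $|Q|/(4D)$.

Outside another quarter of $Q$, we therefore have

$$
\|p\|_x^2-p(x)^2\le\sum_\alpha|\alpha|\frac{\rho^{2|\alpha|}}{\alpha!}|\partial^\alpha p(x)|^2=\rho^2\sum_j\|\partial_jp\|_x^2\le36Dy^2\rho^2\|p\|_x^2.
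$$

For small $\rho$, this gives $\|p\|_x\le2|p(x)|$. Off both exceptional sets, $|g(x)|\ge\frac34|p(x)|$ and $\|g\|_x\le\frac94|p(x)|$. This proves (8). ∎

Lemma 4 has the following consequence. There is $\delta=\delta(D)>0$ such that, at any point satisfying (8),

$$
\big|e^{\langle v,\nabla\rangle+\frac12\nabla^\top E\nabla}g(x)\big|\ge\tfrac12|g(x)|\qquad\text{whenever }|v|\le\delta,\ \|E\|\le\delta. \tag{9}
$$

To see this, write $h(\zeta)=e^{v^\top\zeta+\zeta^\top E\zeta/2}-1=\sum_\alpha c_\alpha\zeta^\alpha$. By Cauchy–Schwarz,

$$
|h(\nabla)g(x)|^2\le\|g\|_x^2\sum_\alpha\alpha!\,\rho^{-2|\alpha|}c_\alpha^2.
$$

The last sum equals $\mathbb E|h(\zeta/\rho)|^2$ for a standard complex Gaussian vector $\zeta\in\mathbb C^D$. It tends to zero with $(v,E)$ by dominated convergence, which proves (9).

**Lemma 5.** *Fix $\delta>0$ and $\beta\in(0,1]$, and let $\Theta=G_t\cap\{e^{i\theta}:0\le\theta\le\beta\}$. If $t,R\ge Cs^D$, then more than half of every cube of side $R$ lies within distance $\delta$ of $\bigcup_{\omega\in\Theta}\omega\,s\mathbb Z^D$.*

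*Proof.* Choose a real Schwartz function $\varphi$ with $\int\varphi=1$, with $\varphi(x)\le0$ for $|x|\ge\delta$, and with spectrum in some ball of radius $b$. A multiple of $(\delta^2-|x|^2)\chi(x)^2$ works when $\chi$ is band-limited and sufficiently concentrated near $0$. Poisson summation gives

$$
\Psi(x):=\frac{s^D}{|\Theta|}\sum_{\omega\in\Theta}\sum_{z\in\mathbb Z^D}\varphi(\omega^{-1}x-sz)
=1+\frac1{|\Theta|}\sum_{\omega\in\Theta}\sum_{0<|a|\le bs}\hat\varphi(a/s)\,e^{2\pi i\langle\omega a,x\rangle/s},
$$

where $a$ ranges over $\mathbb Z[i]^m$. At an uncovered point, $\Psi(x)\le0$.

Choose a nonnegative Schwartz function $\psi$ that is at least $1$ on the centered unit cube and has spectrum in the unit ball. For the cube centered at $x_0$, the uncovered fraction is at most

$$
R^{-D}\int\psi\Big(\frac{x-x_0}R\Big)|\Psi(x)-1|^2dx\le\frac C{|\Theta|^2}\,\#\big\{(\omega,\omega',a,a'):|\omega a-\omega'a'|\le s/R\big\}. \tag{10}
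$$

Here $0<|a|,|a'|\le bs$. For a counted quadruple, the integer $|a|^2-|a'|^2$ and the Gaussian integers $a_ja_l'-a_la_j'$ have modulus at most $2bs^2/R<1$. They therefore vanish. Thus $a=ua_0$ and $a'=u'a_0$, where $a_0\in\mathbb Z[i]^m$ is primitive and $u,u'\in\mathbb Z[i]$ have equal modulus.

Given $(a,a',\omega')$, the number of possible $\omega$ is at most

$$
1+\frac{ts}{2R|a|}\le C\Big(1+\frac tR\Big)\frac s{|a|}.
$$

Let $r(n)=O(n^{1/4})$ be the number of Gaussian integers of squared modulus $n$. Summing over the possible pairs gives

$$
\sum_{(a,a')}\frac1{|a|}\le\sum_{n\ge1}\frac{r(n)^2}{\sqrt n}\sum_{0<|a_0|\le bs/\sqrt n}\frac1{|a_0|}\le Cs^{D-1}\sum_{n\ge1}\frac{r(n)^2}{n^m}\le Cs^{D-1}.
$$

Since $|\Theta|\ge\beta t/(2\pi)$, the right side of (10) is at most $Cs^D(1/t+1/R)<1/2$. ∎

**A sampling inequality.** Let $\mathcal V$ be the space of $G_t$-invariant functions in $\mathcal B$. It contains $M_\mu$ for every $\mu\in\mathcal P_t$. Let $\Gamma$ be the covariance of $(\eta_j-\eta_0)_{j=1}^m$, where $\eta_0,\dots,\eta_m$ are independent with law $K$.

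For $f\in\mathcal V$, put $g=e^{\frac12\nabla^\top\Gamma\nabla}f$. If $f=M_\mu$, stationarity gives $g(x)=\mathbb E[Z(0)\prod_jZ(x_j)]$. We claim that

$$
\|f\|_\infty\le e^{Cs^D}\sup_{z\in\mathbb Z^D}|g(sz)|\qquad\text{for all }f\in\mathcal V. \tag{11}
$$

The operator $e^{\frac12\nabla^\top\Gamma\nabla}$ is invertible on $\mathcal B$, so $\|f\|_\infty\le C\|g\|_\infty$. We may assume $\|g\|_\infty=1$.

Let $\Gamma_\omega$ be $\Gamma$ conjugated by the rotation $\omega$. Fix $\beta$ so small that $\|\Gamma_\omega-\Gamma\|\le\delta$ for $\omega\in\Theta$, with $\delta$ as in (9). Take $R=Cs^D$. By Lemmas 4 and 5, some point $x$ satisfies (8) and has $x+v=\omega sz$ for some $|v|\le\delta$, $\omega\in\Theta$ and $z\in\mathbb Z^D$.

By the invariance of $f$,

$$
g(sz)=\big(e^{\frac12\nabla^\top\Gamma_\omega\nabla}f\big)(\omega sz)=e^{\langle v,\nabla\rangle+\frac12\nabla^\top(\Gamma_\omega-\Gamma)\nabla}g(x).
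$$

By (8) and (9), this has modulus at least $\frac12e^{-CR}$. This proves (11).

**The estimator.** The space $\mathcal V$ is weak-$*$ closed in $L^\infty$. The functionals $f\mapsto f(x)$ and $f\mapsto g(sz)$ are given by $L^1$ kernels of uniformly bounded norm. Hence $f\mapsto(g(sz))_z$ is the adjoint of a bounded map from $\ell^1(\mathbb Z^D)$ to the predual of $\mathcal V$.

If the adjoint of a Banach space operator is bounded below by $a>0$, the operator maps the open unit ball onto a set containing the open ball of radius $a$ [19, Theorem 4.13]. By (11), for each $x$ there are therefore weights $w_z$ such that

$$
\sum_z|w_z|\le2e^{Cs^D},\qquad f(x)=\sum_zw_z\,g(sz)\quad\text{for all }f\in\mathcal V.
$$

By (4), the series $\sum_zw_z\,\mathsf H(0,z_1,\dots,z_m)$ converges in $L^2$ and is the required estimator. ∎

### E. Proof of Theorem 2(ii) and (iii)

For $\xi\in\mathbb C^m$, put $\xi_0=-\sum_{j\ge1}\xi_j$, and let

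$$
\Omega=\{\xi:|\xi_j|\le1/2\text{ for }0\le j\le m\}.
$$

This is a convex body with $0$ in its interior. Let $H_0$ be the finite group generated by $\xi\mapsto-\xi$ and the permutations of $(\xi_0,\dots,\xi_m)$. It preserves $\Omega$ and the lattice $\Lambda=s^{-1}\mathbb Z^D$, and it commutes with rotations. Put $H=H_0G_t$.

**From measures to priors.** Let $\nu$ be an $H$-invariant real signed measure on $\Omega$ with variation norm $\|\nu\|=1$. Let $\nu_{\rm per}$ be its image in $\mathbb R^D/\Lambda$.

Draw $\xi\sim|\nu|$. For $\mu$, draw phases $\phi_0,\dots,\phi_m$ uniformly subject to $\sum\phi_j=0$ where $\nu$ is positive, and to $\sum\phi_j=\pi$ where it is negative, both modulo $2\pi$. For $\mu'$, exchange the two cases. With the waves in (6), set

$$
X=\frac1k\sum_{j=0}^mw_{\xi_j,\phi_j}.
$$

Both priors are stationary because $\sum_j\xi_j=0$, and both are $G_t$-invariant.

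The LR image depends only on $\xi$ modulo $\Lambda$, the phases and the noise. The two LR laws are therefore within $\|\nu_{\rm per}\|$ in total variation.

Expand a product of $k$ values of $X$ into exponentials. A term has different means under the two phase constraints only if it uses every wave exactly once, all with the same sign. By $H_0$-invariance,

$$
M_\mu(x)-M_{\mu'}(x)=\frac{4\,k!}{(2k)^k}\int e^{2\pi i\langle\xi,x\rangle}\prod_{j=0}^mA(\xi_j)\,d\nu(\xi).
$$

Blurring replaces each $A(\xi_j)$ by $\kappa$ and does not increase the supremum norm. Hence

$$
\|M_\mu-M_{\mu'}\|_\infty\ge c\|\hat\nu\|_\infty. \tag{12}
$$

**Part (ii).** It suffices to find an invariant $\nu\ne0$ with $\nu_{\rm per}=0$. For large $s$, every coset of $\Lambda$ has at least $N_0\ge c's^D$ points in $\Omega$. Assume $t<N_0$.

Take all $H$-images of the vectors in $\Lambda$ of length at most $\operatorname{diam}\Omega$. This finite set generates an abelian group $\Lambda'\supset\Lambda$ and defines an $H$-invariant word length on it. Choose $\xi^*\in\Omega$ that is fixed by no nonidentity map $\xi\mapsto h\xi+a$ with $h\in H$ and $a\in\Lambda'$. This excludes only countably many null sets. Define

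$$
S_l=\Omega\cap\{h\xi^*+a:\ h\in H,\ a\in\Lambda'\text{ of word length at most }l\}.
$$

These sets are nonempty and $H$-invariant, and their sizes grow at most polynomially in $l$. Therefore $|S_{l+1}|<(N_0/t)|S_l|$ for some $l$.

The $H$-invariant signed measures on $S_l$ form a space of dimension $|S_l|/|H|\ge|S_l|/(t|H_0|)$. Every orbit of $\Lambda\rtimes H_0$ that meets $S_l$ has at least $N_0|H_0|$ points in $S_{l+1}$. The number of these orbits is thus at most $|S_{l+1}|/(N_0|H_0|)$, which is smaller than that dimension.

Hence some nonzero invariant $\nu$ has mass zero on each of these orbits. The cosets of $\Lambda$ within one orbit have equal mass, by $H_0$-invariance. So $\nu_{\rm per}=0$, and (12) gives $M_\mu\ne M_{\mu'}$.

**Part (iii).** Now let $t=\infty$, and let $H$ act on the variable $x$ by transposes. The $D-1$ polynomials

$$
|x_1|^2,\qquad \operatorname{Re}(x_1\bar x_j),\qquad \operatorname{Im}(x_1\bar x_j)\qquad(2\le j\le m)
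$$

are rotation invariant and algebraically independent. Since $H_0$ is finite, each is a root of a monic polynomial with $H$-invariant coefficients. There are therefore $D-1$ algebraically independent $H$-invariant polynomials. Consequently, the real $H$-invariant polynomials of degree at most $n$ form a space of dimension at least $cn^{D-1}$.

Let $\psi$ be the Fourier transform of a smooth $H$-invariant probability density supported in $\Omega$. It is real and satisfies $|\psi(x)|\le C|x|^{-3}$. Also, $\psi\ge1/2$ on some ball $|x|\le r$.

For an invariant polynomial $p$ of degree at most $n$ with $\sup_{|x|\le rn}|p|=1$, put

$$
f(x)=p(x)\,\psi(x/n)^n.
$$

This is a real, even, invariant Schwartz function. Its spectrum lies in $\Omega$ by convexity, and $\|f\|_\infty\ge2^{-n}$.

Chebyshev's polynomial growth bound gives $|p(x)|\le(2|x|/(rn))^n$ for $|x|\ge rn$. So there is a constant $A_1\ge r$, independent of $p$ and $n$, such that

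$$
|f(x)|\le16^{-n}(A_1n/|x|)^{2n}\qquad\text{for }|x|\ge A_1n. \tag{13}
$$

Take $n=\lfloor c_3s^D\rfloor$. For large $s$, the ball of radius $A_1n$ contains at most $(3A_1n/s)^D$ points of $s\mathbb Z^D$. If $c_3$ is small, this is less than $cn^{D-1}$, so we can choose $p$ to vanish at all of them. By (13),

$$
\sum_{z\in\mathbb Z^D}|f(sz)|\le Cn^D16^{-n},\qquad
2^{-n}\le\|f\|_\infty\le\|\hat f\|_1\le C\|f\|_2\le Cn^{D/2}\|f\|_\infty.
$$

Let $\nu$ have density $\hat f/\|\hat f\|_1$. The Fourier coefficients of $\nu_{\rm per}$ are $f(sz)/\|\hat f\|_1$, so

$$
\|\nu_{\rm per}\|\le Cn^D8^{-n}\le e^{-cs^D}.
$$

Moreover, $\|\hat\nu\|_\infty\ge cn^{-D/2}\ge s^{-C}$. Together with (12), this proves (iii). ∎
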